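# A sharp approximate converse for lossy source coding with complementary delivery

Claude

*Autonomous unpublished manuscript*

**Summary.** An encoder describes finite-alphabet memoryless sources to $M\ge2$ decoders. Each decoder knows some of the sources and reproduces the others within given distortions. Kimura and Uyematsu stated a single-letter formula $R^*$ for the optimal rate $R$. The formula is achievable, but not always optimal. We bound its error by the total slack $\Gamma=\sum_j(R-R_j)$, where $R_j$ is the conditional rate-distortion function of decoder $j$:
$$R^*\le R+M\Gamma+\sqrt{2(M-1)\Gamma(R+2\Gamma)}.$$
For every $M$, examples show that the leading term as $\Gamma/R\to0$ is optimal, including its constant. When all the $R_j$ are equal, the bound gives a single-letter necessary and sufficient condition for the absence of rate loss. As an application, two binary sources with a strictly positive joint distribution have no rate loss at any pair of Hamming distortions if and only if they are independent or have equal entropies.

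## 1. Introduction

Slepian and Wolf [1] showed that lossless coding with side information at the decoder attains the conditional entropy. Wyner and Ziv [2] found that the lossy analogue can fail. Wyner, Wolf and Willems [3] studied a satellite that knows the data of several stations and broadcasts one codeword to all of them. In the lossless case, serving all the stations costs no more than serving the most demanding one.

Kimura and Uyematsu [4] studied the lossy version of this system, which they call *complementary delivery*. For two sources, their Theorem 1 asserts that the optimal rate is
$$R^*=\min_U\max\{I(X;U|Y),\,I(Y;U|X)\},$$
and their Theorem 2 extends the formula to $M$ decoders. They also remark that there may be a *rate loss*. This means that the optimal rate exceeds the *cut-set bound*, the largest of the conditional rate-distortion functions.

The rate $R^*$ is achievable, but the converse proof in [4] has a gap. With $A_n$ the codeword, it sets $U_k=(A_n,X^{k-1},Y^{k-1})$ and replaces the future side information $Y_{k+1}^n$ by its best value given $(U_k,Y_k)$. This can increase the distortion. For independent uniform bits and $A_2=X_1\oplus Y_2$, the decoder recovers $X_1$, although $X_1$ is independent of $(U_1,Y_1)$.

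Later work treats the problem as unsolved. Timo, Grant and Kramer [5] describe the cut-set bound as the best known lower bound and ask whether it is always tight. It is tight for doubly symmetric binary sources [5], [6], for strictly positive sources at small Hamming distortions [5], and for lossless computation of functions of two binary sources [7]. Sun and Jafar [8] showed that a related bound can be loose when the side information is not complementary. Unal and Wagner [9] gave a general converse in the form of an infinite linear program, with computable relaxations.

This paper determines how much of the converse in [4] can be recovered. We prove a lower bound on the optimal rate in terms of $R^*$ and the conditional rate-distortion functions, with no dependence on alphabet sizes. Two families of examples show that the bound has the right order for every $M$ whenever $\Gamma\le R$. They also show that it has the right constant when $M\Gamma/R$ is small, and when it is large. In particular, both theorems of [4] fail in general.

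When the conditional rate-distortion functions are equal, however, the formula correctly decides whether there is a rate loss. The resulting criterion resembles that of Equitz and Cover [10] for successive refinement. We use it to classify the strictly positive binary sources.

Several ideas are borrowed. The function $\Psi$ in Section 5.1 is the generalized side information functional of [9], restricted to a particular family. Its derivative formula is an infinitesimal form of two constraints in [9]. The random labels that define the family resemble the dependency-breaking variables of Raz [11]. In Section 5.2, a reproduction at one position contains the source values at other positions, as in a game of Feige and Verbitsky [12].

Section 2 collects notation and standard tools. Section 3 states the results for two sources, and Section 4 states them for general networks. The theorems are proved in Section 5.

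## 2. Preliminaries

All alphabets are finite, all sources are memoryless, and logarithms are natural. We write $\mathcal I_n=\{1,\dots,n\}$, and $h$ is the binary entropy function. Distortion functions are nonnegative and finite, and are averaged over a block.

An *auxiliary variable* is a finite-valued random variable jointly distributed with one letter $\mathbf X$ of the sources. We write $W'\preceq W$ if the joint law of $(\mathbf X,W')$ can be produced by passing $W$ through a channel. In that case $I(\mathbf X;W'|Z)\le I(\mathbf X;W|Z)$ for every function $Z$ of $\mathbf X$.

We use the functional representation lemma [13, Appendix B]. For finite random variables $(\mathbf X,C,W)$, there is a finite random variable $V$, independent of $C$, such that $W$ is a function of $(V,C)$ and $V-(C,W)-\mathbf X$ is a Markov chain. Consequently $I(\mathbf X;V|C)=I(\mathbf X;W|C)$.

## 3. Complementary delivery

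### 3.1 Problem formulation

Fix a source $(X,Y)$, distortion functions $\Delta_X(x,\hat x)$ and $\Delta_Y(y,\hat y)$, and distortion levels $D_X,D_Y$.

**Definition 1** (Optimal rate). A code of length $n$ maps $(X^n,Y^n)$ to a codeword $A_n\in\mathcal I_{M_n}$. Decoder 1 reproduces $X^n$ from $(A_n,Y^n)$, and decoder 2 reproduces $Y^n$ from $(A_n,X^n)$. The optimal rate $R$ is the infimum of $\limsup n^{-1}\log M_n$ over sequences of codes whose expected distortions have limits superior at most $D_X$ and $D_Y$.

**Definition 2** (Single-letter rates). An auxiliary variable $U$ *serves* decoder 1 if $E\Delta_X(X,\phi(U,Y))\le D_X$ for some function $\phi$. Serving decoder 2 is defined symmetrically. Put
$$R_1=\min_{U\text{ serves }1}I(X;U|Y),\qquad R_2=\min_{U\text{ serves }2}I(Y;U|X),$$
$$R^*=\min_{U\text{ serves both}}\max\{I(X;U|Y),I(Y;U|X)\}.$$
The *total slack* is $\Gamma=(R-R_1)+(R-R_2)$.

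We always assume that the distortion levels are feasible, meaning that $U=(X,Y)$ serves both decoders. The numbers $R_1,R_2$ are the conditional rate-distortion functions. The cut-set bound and the direct part of [4] give $\max\{R_1,R_2\}\le R\le R^*$.

We impose no cardinality bound on $U$. Imposing the bound stated in [4] could only increase $R^*$, so our counterexamples apply to that version as well.

### 3.2 Statement of results

**Theorem 1** (Approximate converse for two sources).

(a) For all sources, distortion functions and feasible distortion levels,
$$R^*\le R+2\Gamma+\sqrt{2\Gamma(R+2\Gamma)}.$$

(b) For every $\delta\in(0,1/3]$ and $\epsilon>0$, there is an instance with $R>0$, $\Gamma\le\delta R$ and
$$R^*/R\ge1+\sqrt{2\delta(1-\delta)}-\delta-\epsilon .$$

Thus the largest relative error of the formula, among instances with $\Gamma\le\delta R$, is $\sqrt{2\delta}+O(\delta)$. Taking $\delta=(3-\sqrt3)/6$ shows that the supremum of $R^*/R$ is at least $(1+\sqrt3)/2$.

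**Lemma 1** (Criterion for the absence of rate loss). Suppose that $R_1=R_2=C>0$. Then
$$C+\frac{(R^*-C)^2}{14C}\le R\le R^*. \tag{1}$$
In particular, $R=C$ if and only if one auxiliary variable attains both $R_1$ and $R_2$.

*Proof.* Write $R=C(1+x)$ and $R^*=C(1+y)$. Inequality (4) below gives $y\le1$, and Theorem 1(a) gives $y\le5x+2\sqrt{x(1+5x)}$. If $y\le5x$, then $y^2\le5x$. Otherwise, subtracting $5x$ and squaring gives $y^2\le4x+10xy\le14x$. ∎

Inequality (1) fails for unequal $R_1,R_2$ with $C=\max\{R_1,R_2\}$. In the examples of Section 5.2, $R-C\le\log2$, while $R^*-C$ grows in proportion to $C$.

**Theorem 2** (Binary sources). Let $X,Y$ be binary with $P(x,y)>0$ for all $x,y$, and use Hamming distortions.

(a) Suppose that $D_X,D_Y>0$ and $R_1=R_2>0$. Then $R=R_1$ if and only if $H(X)=H(Y)$ or
$$P(x,y)-D_XP_Y(y)-D_YP_X(x)+D_XD_Y\ge0\quad\text{for all }x,y. \tag{2}$$

(b) The equality $R=\max\{R_1,R_2\}$ holds at every distortion pair if and only if $X$ and $Y$ are independent or $H(X)=H(Y)$.

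Condition (2) says that the source is the output of two independent binary symmetric channels with crossover probabilities $D_X,D_Y$, whose inputs may be dependent. This is the small-distortion condition associated with Gray's bounds [14], on which the result of [5] rests. Part (a) shows that it is also necessary when the rates are equal and the entropies are not. By part (b), almost every binary source has a rate loss at some distortion pair.

## 4. Extension to multiple sources

Let $\mathbf X=(X^{(1)},\dots,X^{(N)})$, and let there be $M\ge2$ decoders. As in [4], decoder $j$ lacks the sources indexed by a set $\mathcal S_j$. It reproduces each $X^{(i)}$, $i\in\mathcal S_j$, within distortion $D_{j,i}$. Write $Z_j$ for the sources it knows, and $\mathbf D=(D_{j,i})$.

**Definition 3** (Rates for a general network). The optimal rate $R$ is defined as in Definition 1. An auxiliary variable $U$ serves decoder $j$ if functions of $(U,Z_j)$ meet all its distortion constraints. We assume that $U=\mathbf X$ serves every decoder, and put
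$$R_j=\min_{U\text{ serves }j}I(\mathbf X;U|Z_j),\qquad R^*=\min_{U\text{ serves all}}\ \max_j I(\mathbf X;U|Z_j),\qquad \Gamma=\sum_j(R-R_j).$$

Again $\max_jR_j\le R\le R^*$. Apply the support lemma [13, Appendix C] to the source law, the $M$ conditional entropies and the distortions. It restricts these minima to an alphabet whose size does not depend on $\mathbf D$. By compactness, the minima are attained and are continuous when $\mathbf D$ is approached from above.

**Definition 4** (Worst-case ratio). Let $\Phi_M(\delta)$ be the supremum of $R^*/R$ over all instances with $M$ decoders, $R>0$ and $\Gamma\le\delta R$.

**Theorem 3** (Approximate converse for $M$ decoders).

(a) Every instance satisfies
$$R^*\le R+M\Gamma+\sqrt{2(M-1)\Gamma(R+2\Gamma)}. \tag{3}$$

(b) For $0<\delta\le1/3$,
$$\Phi_M(\delta)\ge1+\sqrt{2(M-1)\delta(1-\delta)}-\delta .$$
This holds even if the supremum is restricted to networks with $N=M$ and $\mathcal S_j=\{j\}$.

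(c) For $0<\delta\le1$, we have $\Phi_M(\delta)\ge1+(M-2)\delta$.

Theorem 1 is the case $M=2$ of (a) and (b). Together with the monotonicity of $\Phi_M$, the three parts give
$$\Phi_M(\delta)-1=\Theta\bigl(\sqrt{M\delta}+M\delta\bigr)\qquad(M\ge2,\ 0<\delta\le1),$$
with absolute constants. In this range, $\Phi_M(\delta)-1$ is asymptotic to $\sqrt{2(M-1)\delta}$ as $M\delta\to0$, and to $M\delta$ as $M\delta\to\infty$. We do not determine its exact value between these regimes.

**Lemma 2** (Criterion for many decoders). If $R_1=\dots=R_M=C$, then $R=C$ if and only if $R^*=C$.

*Proof.* If $R=C$, then $\Gamma=0$ and (3) applies. The other direction follows from $C\le R\le R^*$. ∎

For example, consider the three-station network of [3], with three conditional rate-distortion functions equal to $C$. The rate $C$ is achievable exactly when some $U$ serves all stations and satisfies $I(XY;U|Z)=I(YZ;U|X)=I(XZ;U|Y)=C$.

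**Lemma 3** (Unrestricted slack). Over all instances with $M$ decoders and $R>0$,
$$M-1\le\sup R^*/R\le M-1+4/\sqrt M .$$

*Proof.* The lower bound is Theorem 3(c) with $\delta=1$. For the upper bound, put $\delta=\Gamma/R$ and suppose that $R^*/R>M-1$. Inequality (4) below says that $R^*/R\le M-\delta$, so $\delta<1$. Then (3) gives $M-1<1+M\delta+\sqrt{6M}$. Hence $\delta>1-(2+\sqrt{6M})/M\ge1-4/\sqrt M$. ∎

## 5. Proof of theorems

Throughout this section, $m=M-1$.

### 5.1 Theorems 1 and 3: converse part

We first show how to complete a variable that almost serves each decoder.

**Lemma 4** (Completion). Let $W$ be an auxiliary variable. For each $j$, let $W_j$ serve decoder $j$, and let $W_j'\preceq W_j$ and $W_j'\preceq W$. Then some $U$ serves all decoders and satisfies, for every $l$,
$$I(\mathbf X;U|Z_l)\le I(\mathbf X;W|Z_l)+\sum_j\bigl[I(\mathbf X;W_j|Z_j)-I(\mathbf X;W_j'|Z_j)\bigr].$$

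*Proof.* Fix $j$ and couple the variables so that $\mathbf X-W_j-W_j'$ is a Markov chain. Apply the functional representation lemma to $W_j$ with $C=(Z_j,W_j')$, and call the result $V_j$. Since $Z_j$ is a function of $\mathbf X$ and $V_j$ is independent of $(Z_j,W_j')$,
$$\begin{aligned}
I(\mathbf X;V_j|W_j')&=I(\mathbf X;V_j|Z_j,W_j')=I(\mathbf X;W_j|Z_j,W_j')\\
&=I(\mathbf X;W_j|Z_j)-I(\mathbf X;W_j'|Z_j).
\end{aligned}$$

Now build a new joint law. Generate $W$ from $\mathbf X$. Generate the $W_j'$ from $W$, conditionally independently. Finally, generate each $V_j$ from $(\mathbf X,W_j')$, again conditionally independently. Put $\bar W=(W,W_1',\dots,W_M')$ and $U=(\bar W,V_1,\dots,V_M)$.

Each triple $(\mathbf X,W_j',V_j)$ keeps its law, so $U$ serves every decoder. Moreover, $I(\mathbf X;\bar W|Z_l)=I(\mathbf X;W|Z_l)$, and
$$I(\mathbf X;V_1,\dots,V_M|Z_l,\bar W)\le\sum_j\bigl[H(V_j|W_j')-H(V_j|\mathbf X,W_j')\bigr].$$
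Adding these two relations proves the lemma. ∎

Taking $W$ and all $W_j'$ constant gives
$$R^*\le\sum_jR_j=MR-\Gamma. \tag{4}$$

*Proof of (3).* Fix $\epsilon>0$. Take a code of length $n$ with rate at most $\rho=R+\epsilon$ and distortions at most $\mathbf D+\epsilon$. Until the last step, $R_j$, $R^*$ and serving refer to the levels $\mathbf D+\epsilon$. Put $\gamma_j=\rho-R_j>0$ and $\gamma=\sum_j\gamma_j$.

*A family of auxiliary variables.* Let $p=(p_1,\dots,p_M)\ge0$ with $|p|=\sum_jp_j\le1$. Give each position $k$ an independent label. The label is $j$ with probability $p_j$, and $0$ with probability $1-|p|$. The observation $O_k$ consists of the label, together with $Z_{j,k}$ if the label is $j\ge1$, or $\mathbf X_k$ if it is $0$. Write $O_{-k}$ for all observations except $O_k$.

Let $J$ be independent and uniform on $\mathcal I_n$, and identify $\mathbf X$ with $\mathbf X_J$. Define
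$$W_p=(A_n,J,O_{-J}),\qquad I_j(p)=I(\mathbf X;W_p|Z_j),\qquad \Psi(p)=\tfrac1nH(A_n|O^n).$$
Let $e_j$ be the $j$th unit vector. We need three facts.

1. The function $\Psi$ is a polynomial with $\Psi(0)=0$. Differentiating the product law of the labels gives
$$\frac{\partial\Psi}{\partial p_j}=\frac1n\sum_k\bigl[H(A_n|O_{-k},Z_{j,k})-H(A_n|O_{-k},\mathbf X_k)\bigr]=I_j(p).$$
The last equality holds because $O_{-k}$ is independent of $\mathbf X_k$. In particular, $\Psi$ is nondecreasing in each coordinate.

2. If $p\le p'$ coordinatewise, then $W_{p'}\preceq W_p$. Indeed, for $p\ne p'$, change each label $0$ to $j$ with probability $(p_j'-p_j)/(1-|p|)$, and reduce the observation accordingly. Hence each $I_j$ is nonincreasing in each coordinate.

3. The variable $W_{te_j}$ serves decoder $j$ for all $t\in[0,1]$. Together with $Z_j$, it determines $A_n$, $J$ and $Z_j^n$.

Put $g_j(t)=I_j(te_j)$ and $G_j(t)=\int_0^tg_j=\Psi(te_j)$. We have $G_j(1)\le\rho$, and Fact 3 gives $g_j\ge R_j$. Therefore
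$$G_j(t)\le\rho-(1-t)R_j\le\gamma_j+t\rho. \tag{5}$$
Raising the coordinates one at a time and using Fact 2 gives
$$\Psi(p)\le\sum_jG_j(p_j). \tag{6}$$

*Completion of $W_p$.* Fix $p$ with $|p|<1$, and fix $j$. Put $p^{(j)}=p-p_je_j$ and $\bar t=1-|p^{(j)}|$. By Fact 2, the function
$$f_j(t)=g_j(t)-I_j(p^{(j)}+te_j)$$
is nonnegative on $[0,\bar t]$. By Fact 1 and (6),
$$\int_0^{\bar t}f_j=\Psi(\bar te_j)-\Psi(p^{(j)}+\bar te_j)+\Psi(p^{(j)})\le\sum_{i\ne j}G_i(p_i).$$
The interval $[p_j,\bar t]$ has length $1-|p|$. It therefore contains a point $t_j$ with
$$f_j(t_j)\le\frac{1}{1-|p|}\sum_{i\ne j}G_i(p_i).$$

Apply Lemma 4 with $W=W_p$, $W_j=W_{t_je_j}$ and $W_j'=W_{p^{(j)}+t_je_j}$. Its hypotheses hold by Facts 2 and 3, since $t_j\ge p_j$. Using (5), we obtain a variable $U_p$ that serves all decoders and satisfies
$$I(\mathbf X;U_p|Z_l)\le g_l(p_l)+m\,\frac{\gamma+|p|\rho}{1-|p|}\qquad\text{for every }l. \tag{7}$$

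*Rate evaluation.* Fix $\tau\in(0,1)$, and take $p=s(\gamma_1,\dots,\gamma_M)/\gamma$ with $0\le s\le\tau$. Time sharing over a finite grid of values of $s$ averages the left side of (7) and still serves all decoders. We may thus pass to the integral average of the right side. With $a=\tau\gamma_l/\gamma$, inequality (5) gives
$$\frac1\tau\int_0^\tau g_l(s\gamma_l/\gamma)\,ds=\frac{G_l(a)}a\le\rho+\frac\gamma\tau .$$
Writing $\tau=u/(1+u)$, we conclude that
$$R^*\le\rho+\frac\gamma\tau+m\,\frac{\gamma+\tau\rho/2}{1-\tau}
=\rho+M\gamma+\frac\gamma u+\frac{mu(\rho+2\gamma)}2 .$$
The minimum over $u>0$ is $\rho+M\gamma+\sqrt{2m\gamma(\rho+2\gamma)}$. Letting $\epsilon\to0$ and using the continuity noted after Definition 3 proves (3). ∎

### 5.2 Theorems 1 and 3: tightness of the square-root term

In the following construction, a reproduction by one of the first $m$ decoders must satisfy some parity checks. A block code pays for these checks once for $L$ positions. We show that a single-letter variable makes decoder $M$ pay for $r$ extra symbols at every position.

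*Parameters.* Fix integers $\kappa\ge2$, $L=m\kappa$ and $1\le r\le L-1$. Put $c=r(r+1)/2$. For a large multiple $\nu$ of $L$, put
$$q=2^\nu,\qquad T=q^\nu,\qquad \ell=\nu^3 .$$
Asymptotic notation refers to $\nu\to\infty$ with $m,\kappa,r$ fixed.

Call the elements of $\mathcal I_L$ *types*. Split them into groups $\mathcal G_1,\dots,\mathcal G_\kappa$ of size $m$. Give each type an *owner* in $\mathcal I_m$, so that each $j\le m$ owns exactly one type in each group.

Let $\mathbb F$ be the field with $q$ elements. Put $\mathcal A=\mathbb F^{r+\kappa+1}$ and $\mathcal B=\mathcal I_T$. The first $r$ coordinates of $a\in\mathcal A$ form its *key* $t(a)$. Fix distinct nonzero $\zeta_1,\dots,\zeta_L\in\mathbb F$. The *syndrome* of keys $t_1,\dots,t_L\in\mathbb F^r$ is
$$z=\Bigl(\sum_{i=1}^L\zeta_i^{\,d}\,t_{i,\sigma}\Bigr)_{0\le d<\sigma\le r}\in\mathbb F^c .$$
It has the following property.

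**(V)** If the syndrome and all but $s+1$ of the keys are given, each remaining key has at most $q^s$ possible values.

Indeed, for every coordinate $\sigma>s$, the $s+1$ unknown entries satisfy a nonsingular Vandermonde system.

*Lists.* We will choose tables $\psi_{ik}:\mathbb F^c\times\mathcal A\times\mathcal B\to\mathbb F$ for $i,k\in\mathcal I_L$. They define two kinds of lists, each identified by its parameters.

An *$\mathcal A$-list of type $k$* has parameters $z$, $(b_i)_{i\in\mathcal I_L}$ and $(w_g)_{g\in\mathcal I_\kappa}$. It is the set
$$\Bigl\{a\in\mathcal A:\ \sum_{i\in\mathcal G_g}\psi_{ki}(z,a,b_i)=w_g\text{ for all }g\Bigr\}.$$

A *$\mathcal B$-list of type $k$* has parameters $z$ and $(a_i,v_i)_{i\ne k}$. It is the set
$$\{b\in\mathcal B:\ \psi_{ik}(z,a_i,b)=v_i\text{ for all }i\ne k\}.$$
It *fits* a key $t$ if $z$ is the syndrome of the keys $t(a_i)$, $i\ne k$, with $t$ inserted in position $k$.

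A *strategy of type $k$* assigns to every $a\in\mathcal A$ a set $\mathcal B(a)$. This set is either empty or a $\mathcal B$-list of type $k$ that fits $t(a)$.

**Lemma 5** (Choice of tables). For large $\nu$, there are tables with the following properties.

1. Every $\mathcal A$-list has at most $2q$ elements with any given key.
2. Every $\mathcal B$-list has at most $2Tq^{-(L-1)}$ elements.
3. For every $k$ and every strategy of type $k$, all but at most $\sqrt T$ values $b\in\mathcal B$ satisfy
$$|\{a\in\mathcal A':b\in\mathcal B(a)\}|\le6q\ell^{L-1}\quad\text{for every $\mathcal A$-list $\mathcal A'$ of type }k. \tag{8}$$

*Proof.* Choose all table entries independently and uniformly. There are $e^{O(\nu^2)}$ lists and keys. The counts in properties 1 and 2 are binomial, with means $q$ and $Tq^{-(L-1)}\ge q$. By the Chernoff bound, each exceeds twice its mean with probability at most $e^{-q/3}$. Both properties therefore hold with probability tending to one.

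For property 3, fix $k$. Condition on the tables with first index $k$, and assume that property 1 holds for type $k$. This fixes the $\mathcal A$-lists of type $k$. The tables that define the $\mathcal B$-lists of type $k$ remain independent and uniform.

Fix the parameters of a strategy, an $\mathcal A$-list $\mathcal A'$ of type $k$, and $b$. Let $\Xi$ be the count in (8). We claim that
$$E\,\Xi^\ell\le(2q\ell^{L-1})^\ell. \tag{9}$$
Expand $\Xi^\ell$ as a sum over sequences $a^1,\dots,a^\ell$ of elements of $\mathcal A'$ to which the strategy assigns lists. Fix the first $u-1$ elements, and consider a candidate $a$ for $a^u$. Its list has parameters $z(a)$ and $a_i(a)$.

Call $i\ne k$ *old* if the pair $(z(a),a_i(a))$ already occurred in position $i$ for an earlier element, and *new* otherwise. If $s$ positions are new, then the event $b\in\mathcal B(a)$ prescribes $s$ table entries that have not yet been used. Its conditional probability, given the earlier events, is at most $q^{-s}$.

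Classify candidates by recording, for each $i$, either that it is new or the first earlier element that it matches. There are at most $\ell^{L-1}$ classes. Consider a class with $s$ new positions. If $s<L-1$, the old positions determine $z(a)$ and all but $s+1$ keys. By (V), $t(a)$ has at most $q^s$ values. The same bound is trivial if $s=L-1\ge r$.

By property 1, the class has at most $2q^{s+1}$ candidates. Its conditional probabilities thus sum to at most $2q$. Summing over classes and iterating over $u$ proves (9).

By Markov's inequality, $\Pr\{\Xi>6q\ell^{L-1}\}\le3^{-\ell}$. A union bound over $\mathcal A'$ shows that a given $b$ violates (8) with probability at most $T^{-2}$ for large $\nu$. These events are independent for different $b$. The probability of more than $\sqrt T$ violations is therefore at most $T^{-\sqrt T}$. There are only $\exp(q^{O(1)})$ strategies, whereas $\sqrt T=q^{\nu/2}$. A union bound over strategies and types completes the proof. ∎

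*Sources.* Fix such tables. Choose the following variables independently and uniformly:

- a type $K\in\mathcal I_L$, and elements $A\in\mathcal A$ and $B\in\mathcal B$;
- a password table $\Lambda:\mathbb F^r\to\mathcal I_T$;
- pads $\Pi=(\Pi_1,\dots,\Pi_m)$, each taking $q^{(\kappa+c)/L}$ values.

Define $X^{(M)}=(K,A,\Lambda(t(A)))$. For $j\le m$, define
$$X^{(j)}=\begin{cases}(K,\Pi_j,B,\Lambda)&\text{if $j$ owns }K,\\(K,\Pi_j)&\text{otherwise.}\end{cases}$$
Decoder $j\in\mathcal I_M$ knows every source except $X^{(j)}$.

*Distortion functions.* All distortions take the values 0 and 1, and all required levels are 0. Decoder $M$ outputs an $\mathcal A$-list. Its distortion is zero when the list has type $K$ and contains $A$.

Decoder $j\le m$ outputs a pad value, a key $\hat t$, a password, and a $\mathcal B$-list that fits $\hat t$. Zero distortion requires the pad value to equal $\Pi_j$. If $j$ owns $K$, it also requires the password to equal $\Lambda(\hat t)$, and the list to have type $K$ and contain $B$.

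Each distortion depends only on the requested source letter and its reproduction, as the model of [4] requires.

*Encoding.* All terminals know the sequence of types. They arrange the positions into as many blocks as possible, each containing one position of every type. The expected fraction of unused positions tends to zero, and these positions are reproduced arbitrarily.

Within a block, let $a_k,b_k$ be the values of $A,B$ at the position of type $k$. Let $z$ be the syndrome of the keys $t(a_k)$. Put $b_{ki}=b_i$ for $i\ne k$, put $b_{kk}=1$, and compute
$$w_{kg}=\sum_{i\in\mathcal G_g}\psi_{ki}(z,a_k,b_{ki})\qquad(k\in\mathcal I_L,\ g\in\mathcal I_\kappa).$$

Decoder $j\le m$ knows every $a_i$, and every $b_i$ whose type it does not own. It can therefore compute the $c$ symbols of $z$, and the $\kappa$ symbols $w_{kg}$ for which it owns $k\in\mathcal G_g$. Its $L$ pads amount to exactly $c+\kappa$ field symbols. The encoder adds them to these $c+\kappa$ symbols. After doing so for every $j\le m$, it sends the resulting $c+L\kappa$ symbols.

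*Decoding.* Decoder $M$ knows all pads and all $b_i$. It recovers $z$ and the $w_{kg}$, which specify an $\mathcal A$-list containing $a_k$ for each $k$.

Decoder $j\le m$ removes the other pads and then recovers its own. Suppose that it owns $k\in\mathcal G_g$. For every $i\ne k$, it knows all terms of $w_{ig}$ except $\psi_{ik}(z,a_i,b_k)$, so it recovers that term. It thus obtains a $\mathcal B$-list that contains $b_k$ and fits $t(a_k)$. The password for this key is part of its side information.

*Rate evaluation.* The code shows that
$$R\le\bar R:=(\kappa+c/L)\log q.$$
Given $Z_M$, the variable $A$ is uniform. Property 1 therefore gives $R_M\ge\kappa\log q-\log2$. For $j\le m$, given $Z_j$, the pad $\Pi_j$ is uniform, and so is the pair $(\Pi_j,B)$ when $j$ owns $K$. Property 2 therefore gives
$$R_j\ge\frac{\kappa+c}L\log q+\frac{(L-1)\log q-\log2}m\ge\bar R-\log2 .$$
Hence
$$R=(\kappa+c/L)\log q+O(1),\qquad\Gamma\le(c/L)\log q+O(1). \tag{10}$$

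*Evaluation of the formula.* Let $U$ attain $R^*$. By (4), $R^*=O(\nu)$. Condition throughout on $K=k$, and let $j$ own $k$. Then $Z_j$ consists of $A$, $\Lambda(t(A))$ and the pads other than $\Pi_j$. Since $\Pr\{K=k\}=1/L$, we still have $I(\mathbf X;U|Z_j)=O(\nu)$.

Let $E_1$ be the event that decoder $j$ outputs a key different from $t(A)$. This event is determined by $(U,Z_j)$. When it occurs, $(U,Z_j)$ determines a second entry of $\Lambda$. The entries other than $\Lambda(t(A))$ are independent and uniform given $Z_j$, so
$$\Pr(E_1)\log T\le I(\Lambda;U|Z_j)=O(\nu).$$
Thus $\Pr(E_1)=O(1/\nu)$.

Each value of $(U,\Lambda,\Pi)$ defines a strategy of type $k$. For $a\in\mathcal A$, consider the output that decoder $j$ would give if $A=a$. Let $\mathcal B(a)$ be its list if the list has type $k$ and the output key is $t(a)$. Otherwise let $\mathcal B(a)$ be empty.

Let $E_2$ be the event that $B$ violates (8) for this strategy. By independence,
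$$I(B;U,\Lambda,\Pi)\le I(B;U|A,\Lambda,\Pi)\le I(\mathbf X;U|Z_j)=O(\nu).$$
On the other hand, property 3 gives
$$H(B|U,\Lambda,\Pi)\le\log2+\log T-\tfrac12\Pr(E_2)\log T.$$
Thus $\Pr(E_2)=O(1/\nu)$.

Now $Z_M=(K,B,\Lambda,\Pi)$. Hence $(U,Z_M)$ determines $B$, the strategy, and the output $\mathcal A'$ of decoder $M$. Outside $E_1\cup E_2$, the variable $A$ lies in $\{a\in\mathcal A':B\in\mathcal B(a)\}$, and this set obeys (8). Therefore
$$H(A|U,Z_M)\le\log2+\log(6q\ell^{L-1})+\Pr(E_1\cup E_2)\log|\mathcal A|=\log q+O(\log\nu).$$
Averaging over $k$ and using $H(A|Z_M)=(r+\kappa+1)\log q$ gives
$$R^*\ge(\kappa+r)\log q-O(\log\nu). \tag{11}$$

*Choice of parameters.* Fix $\alpha\in(0,1)$ and put $r=\lfloor\alpha L\rfloor$. Let $\nu\to\infty$, and then $\kappa\to\infty$. By (10) and (11),
$$\frac{\Gamma}R\le\frac{m\alpha^2/2}{1+m\alpha^2/2}+o(1),\qquad
\frac{R^*}R\ge\frac{1+m\alpha}{1+m\alpha^2/2}-o(1).$$
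For $\delta\le1/3$, the number $\alpha_0=\sqrt{2\delta/(m(1-\delta))}$ is at most 1. If $\alpha<\alpha_0$, then $\Gamma\le\delta R$ for large parameters. As $\alpha\uparrow\alpha_0$, the bound on $R^*/R$ tends to $1-\delta+\sqrt{2m\delta(1-\delta)}$. This proves Theorems 3(b) and 1(b). ∎

### 5.3 Theorem 3: tightness of the linear term

Fix integers $\beta\ge1$ and $\pi\ge0$. Let $K$ be uniform on $\mathcal I_m$, let $B$ consist of $m\beta$ uniform bits, and let each of $\Pi_1,\dots,\Pi_M$ consist of $\pi$ uniform bits, all independently. Put $B_j=B$ if $K=j$, and $B_j=0$ otherwise. The sources are $K$, the $B_j$ and the $\Pi_j$.

Decoder $j\le m$ lacks only $B_j$ and $\Pi_j$, and requires both with zero Hamming distortion. Decoder $M$ lacks $\Pi_M$ and all the $B_j$. It requires $\Pi_M$ with zero distortion, and is allowed distortion 1 on the $B_j$.

The encoder sends the modulo-two sum of the $M$ pad sequences. It also sends the modulo-two sum of the $m$ subsequences of $B^n$ selected by $K=j$, each truncated or padded to $\lceil n/m\rceil$ letters. The required distortions vanish as $n\to\infty$. Measured in bits,
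$$R=R_1=\dots=R_m=\beta+\pi,\qquad R_M=\pi,\qquad\Gamma=\beta .$$

If $U$ serves all decoders, then $(U,Z_M)$ determines $\Pi_M$. It then determines all the side information of decoder $K$, and hence also $B$. Thus $R^*\ge m\beta+\pi$ bits, and
$$R^*/R\ge1+(M-2)\,\Gamma/R.$$
Letting $\beta/(\beta+\pi)$ approach $\delta$ from below proves Theorem 3(c). ∎

### 5.4 Theorem 2: direct part

We first describe the variables that are optimal for one decoder. This is the usual reverse water-filling solution, together with its equality case.

Suppose that $D_Y>0$ and $R_2>0$. Put $p_x=\min_yP(y|x)$. Define $d\in(0,\max_xp_x)$ and $\theta>0$ by
$$\sum_xP_X(x)\min\{d,p_x\}=D_Y,\qquad\theta=\log\frac{1-d}d .$$
The function $F(v)=h(v)-\theta\min\{v,1-v\}$ is maximized exactly at $d$ and $1-d$. Its upper concave envelope $\bar F$ is constant between these points. Outside that interval, $\bar F$ equals $F$ and is strictly concave.

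If $U$ serves decoder 2 and $V=\Pr\{Y=1|X,U\}$, then $E\min\{V,1-V\}\le D_Y$. Hence
$$H(Y|X,U)\le EF(V)+\theta D_Y\le\sum_xP_X(x)\bar F(P(1|x))+\theta D_Y=\sum_xP_X(x)h(\min\{d,p_x\}).$$

Let $Q_u$ be the law of $(X,Y)$ given $U=u$. Put $\lambda_x=\log[P(x,1)/P(x,0)]$, and define $\lambda_x(u)$ in the same way for each nonzero row of $Q_u$. Call row $x$ *active* if $|\lambda_x|<\theta$. At least one row is active. By the equality case above, $U$ serves decoder 2 and attains $R_2$ if and only if the following holds.

**(W)** In every active row, $\lambda_x(u)=\pm\theta$, and both signs occur. In every inactive row, $\lambda_x(u)=\lambda_x$.

Such a $U$ exists, since each active row is a mixture of the two prescribed rows. In particular,
$$|\lambda_0|,|\lambda_1|\le\theta\quad\Longrightarrow\quad d=D_Y,\quad R_2=H(Y|X)-h(D_Y). \tag{12}$$
The same statements hold for decoder 1, with columns in place of rows. We write $\mu_y=\log[P(1,y)/P(0,y)]$, $\mu_y(u)$ and $\eta$ for the analogues of $\lambda_x$, $\lambda_x(u)$ and $\theta$.

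*Independent sources.* Take $U=(\hat X,\hat Y)$, generated by separate optimal test channels. It attains both $R_1$ and $R_2$.

*Condition (2).* Under the assumptions of (a), $D_X,D_Y<1/2$. Divide the left side of (2) by $(1-2D_X)(1-2D_Y)$. The result is the inverse image of $P$ under the two binary symmetric channels. Thus (2) holds exactly when these channels have an input $U=(\hat X,\hat Y)$ that produces $P$. This $U$ serves both decoders. By Fano's inequality,
$$I(X;U|Y)=H(X|Y)-h(D_X)\le R_1,$$
and likewise $I(Y;U|X)\le R_2$.

*Equal entropies.* After relabeling, $P_X=P_Y$, so $P(0,1)=P(1,0)$. The two conditional rate-distortion functions then coincide as functions of the distortion. Lowering the larger distortion does not change the cut-set bound, so we may assume that $D_X=D_Y$. If this level is zero, take $U=(X,Y)$. If the conditional rates are zero, take $U$ constant.

Otherwise, consider the ratios $P(0,0)/P(0,1)$ and $P(1,1)/P(0,1)$. Express each ratio lying in $(e^{-\theta},e^\theta)$ as a convex combination of $e^{-\theta}$ and $e^{\theta}$, and leave any other ratio unchanged. This expresses $P$ as a mixture of at most four symmetric distributions $Q_u$. They satisfy (W) for the rows and, by symmetry, for the columns. The mixing variable therefore attains both $R_1$ and $R_2$. ∎

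### 5.5 Theorem 2: converse part

*Part (a).* Suppose that $R=R_1=R_2$. By Lemma 1, one variable $U$ satisfies (W) for both rows and columns. Every $Q_u$ is strictly positive: a positive entry makes its row positive, and then both columns. Computing the logarithm of its cross ratio in two ways gives
$$\chi(u):=\lambda_1(u)-\lambda_0(u)=\mu_1(u)-\mu_0(u).$$
Up to interchanging $X$ and $Y$ and relabeling, there are three cases.

1. *All rows and columns are active.* Then $\chi(u)\in\{0,\pm2\theta\}\cap\{0,\pm2\eta\}$. If $\theta=\eta$, then (12) gives $D_X=D_Y$, and $R_1=R_2$ gives $H(X)=H(Y)$. If $\theta\ne\eta$, then $\chi(u)=0$ for all $u$. Each $Q_u$ is then a product distribution whose marginals have smaller probabilities $D_X$ and $D_Y$. Hence $P$ is an output of the two binary symmetric channels, and (2) holds.

2. *Both rows are active and column 0 is inactive.* Then $\chi$ takes both values $\pm\eta-\mu_0$, and they lie in $\{0,\pm2\theta\}$. They cannot have opposite signs, because $|\mu_0|\ge\eta$. One of them is therefore zero, and $|\mu_0|=\eta=\theta$. Now (12) applies to both decoders and gives $H(X)=H(Y)$ as before.

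3. *Row 0 and column 0 are inactive.* The set of values of $\chi$ equals both $\{\pm\theta-\lambda_0\}$ and $\{\pm\eta-\mu_0\}$. Comparing midpoints gives $\lambda_0=\mu_0$. Thus $P(0,1)=P(1,0)$, and $H(X)=H(Y)$.

*Part (b).* Suppose that $H(X)\ne H(Y)$ and that there is no rate loss at any distortion pair. For every small $C>0$, continuity gives positive distortions with $R_1=R_2=C$. By part (a), they satisfy (2). Section 5.4 then provides a variable $U$ with four values such that
$$I(X;Y|U)=0,\qquad I(X;U|Y)\le C,\qquad I(Y;U|X)\le C.$$
Let $C\to0$ along a subsequence on which the joint laws converge. In the limit, all three quantities vanish. Since $P$ is strictly positive, the vanishing of the last two implies that $P(u|x,y)$ depends on neither $x$ nor $y$. Hence $I(X;Y)=I(X;Y|U)=0$, and the sources are independent. ∎
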